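\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}

\begin{document}

\title{A Forward Proof of Gaussian Optimality for a Discrete-Time Linear-Quadratic Control Problem with an Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li (2024) that an entropy-regularized linear-quadratic (LQ) problem with multiplicative noise has a Gaussian optimal policy. One time-independent shift of the control splits the cost into unrelated one-period problems. Optimality then follows without a Bellman equation, a guess for the value function, or a solution of a Riccati equation. The same formula gives the solution in closed form and shows exactly when the problem is bounded below. We also restore a correlation factor missing from the original statement. As an application, we treat mean--variance asset-liability management and show that exact policy iteration ends after two steps.
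\end{abstract}

\section{Introduction}

Entropy regularization is a standard way to reward exploration in reinforcement learning. Wang and Zhou (2019) used it for continuous-time mean--variance portfolio selection and found that the best policy is Gaussian. Cui et al.\ (2023) treated discrete time. Li (2024) added an uncontrolled second state, which models a liability. The main theorem of that paper, its Theorem~1, expresses the optimal value and the Gaussian optimal policy through a matrix Riccati recursion. It is proved by backward induction on Bellman's equation, with a first-order condition in the space of densities. A second computation then solves the recursion for one terminal matrix.

Related models have shorter proofs. Diaz et al.\ (2025) insert a quadratic guess into Bellman's equation. The shortest arguments we know are those of Ito and Kashima (2023, Proposition~1), for deterministic dynamics, and Zhu et al.\ (2026, Proposition~3.1), for additive noise. Both start from a solution of a Riccati equation whose control weights are positive definite, and use it to write the excess cost as a sum of relative entropies. The first paper assumes such a solution, and the second obtains it from the standard existence theorem. Their method adapts to Li's model. However, this model has no running control cost, so positivity can fail, and the recursion must still be analyzed to learn when the conclusion holds.

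Our proof removes the Riccati equation from the optimization. After the substitution $v_t=u_t+\kappa x_t$, with a single constant vector $\kappa$, the second moments of the state satisfy three scalar linear recursions that run forward in time. Summing them leaves a cost in which no action affects the term of any later period. Each term is then minimized by the inequality $\ln R\le R-1$. This one calculation replaces the proofs of both Theorems~1 and~2 of Li (2024), and it also settles the positivity question. The Riccati recursion appears only afterwards, when we check that the explicit answer is the one described there.

The tools are classical. The shift $\kappa$ is the least-squares coefficient familiar from quadratic hedging and portfolio selection; see Schweizer (1995), Li and Ng (2000), and \v{C}ern\'y and Kallsen (2007, 2009). Splitting a dynamic problem into static ones is the idea behind the myopic policies of Sobel (1981). The final step is Gibbs' inequality, as in Ito and Kashima (2023). Our contribution is to combine these so that the exploratory problem needs no backward argument. If one assumes positivity and leaves the recursion unsolved, the Ito--Kashima route is of similar length. It also allows a vector controlled state, whereas we use that the controlled state in Li's model is scalar.

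Section~2 states the model and the main theorem. Section~3 specializes it to asset-liability management, and Section~4 deduces policy improvement and convergence. Section~5 shows by an example that the correction to the original statement is needed, and Section~6 concludes. The whole proof of the main theorem is in Appendices~A and~B. None of our proofs relies on a cited result.

\section{Formulation}

The state $z_t=(x_t,y_t)'\in\R^2$ and the control $u_t\in\R^m$ satisfy
\begin{equation}\label{eq:state}
\left\{\begin{array}{l}
x_{t+1}=Ax_t+Bu_t+(Cx_t+Du_t)w_t^x,\\
y_{t+1}=\bar Ay_t+\bar Cy_tw_t^y,
\end{array}\right.
\qquad t=0,\dots,T-1,
\end{equation}
with $A,C,\bar A,\bar C\in\R$ and $B,D\in\R^{1\times m}$. Let $\mathcal F_t$ be the history before $u_t$ is drawn. The noises are white: given $\mathcal F_t$ and $u_t$, the variables $w_t^x$ and $w_t^y$ have mean $0$, variance $1$ and correlation $\rho$. They need not be Gaussian.

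A policy $\pi$ specifies the conditional density $\pi_s$ of $u_s$ given $\mathcal F_s$, which may depend on the whole history. It is \emph{admissible} if each $|u_s|^2$ and each $\ln\pi_s(u_s)$ is integrable. Fix $\lambda>0$ and a symmetric $2\times2$ matrix $Q_T=(Q_{ij})$. For the system started from $z_t=z=(x,y)'$, put
\begin{equation}\label{eq:cost}
J^\pi(t,z)=\E\left[z_T'Q_Tz_T+\lambda\sum_{s=t}^{T-1}\ln\pi_s(u_s)\right],
\qquad
J^*(t,z)=\inf_{\pi\text{ admissible}}J^\pi(t,z).
\end{equation}
This is the objective of Li (2024), because $\E\ln\pi_s(u_s)=\E\int\pi_s(u)\ln\pi_s(u)\,\mathrm du$.

Set
\[
S=B'B+D'D,\qquad h=(\bar AB+\rho\bar CD)',\qquad \delta=\bar A^2+\bar C^2 .
\]
Let $\kappa\in\R^m$ minimize $(A-B\kappa)^2+(C-D\kappa)^2$, and let $\alpha\ge0$ be the minimum. The normal equations give
\begin{equation}\label{eq:normal}
S\kappa=(AB+CD)',\qquad \alpha=A^2+C^2-\kappa'S\kappa .
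\end{equation}
Finally, with the convention $0^0=1$, set
\[
\beta=A\bar A+\rho C\bar C-h'\kappa,\qquad
p_s=Q_{11}\alpha^{T-s},\qquad q_s=Q_{12}\beta^{T-s},\qquad G_s=p_{s+1}S .
\]
Below, $|G|$ is a determinant, and $\pi$ in a normalizing constant is the usual number.

\begin{theorem}\label{thm:main}
Suppose that $G_t,\dots,G_{T-1}$ are positive definite. Then
\begin{equation}\label{eq:value}
J^*(t,z)=z'P_tz+\frac\lambda2\sum_{s=t}^{T-1}\ln\frac{|G_s|}{(\pi\lambda)^m},
\end{equation}
and the optimal policy, unique up to null sets, is
\begin{equation}\label{eq:policy}
\pi_s^*=\N\left(-G_s^{-1}H_s'z_s,\ \frac\lambda2G_s^{-1}\right),\qquad t\le s<T,
\end{equation}
where
\begin{equation}\label{eq:explicit}
H_s'=\begin{pmatrix}G_s\kappa& \ q_{s+1}h\end{pmatrix},\qquad
P_s=\begin{pmatrix}p_s&q_s\\ q_s&r_s\end{pmatrix},\qquad
r_s=Q_{22}\delta^{T-s}-\sum_{k=s}^{T-1}\delta^{k-s}q_{k+1}^2\,h'G_k^{-1}h .
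\end{equation}
These are the matrices generated from $P_T=Q_T$ by the recursion
\begin{equation}\label{eq:riccati}
\begin{aligned}
P_s&=F_s-H_sG_s^{-1}H_s',\\
F_s&=\begin{pmatrix}A&0\\0&\bar A\end{pmatrix}P_{s+1}\begin{pmatrix}A&0\\0&\bar A\end{pmatrix}
+\begin{pmatrix}C^2P_{s+1,11}&\rho C\bar CP_{s+1,12}\\ \rho C\bar CP_{s+1,12}&\bar C^2P_{s+1,22}\end{pmatrix},\\
H_s&=\begin{pmatrix}A&0\\0&\bar A\end{pmatrix}P_{s+1}\begin{pmatrix}B\\0\end{pmatrix}
+\begin{pmatrix}C&0\\0&\rho\bar C\end{pmatrix}P_{s+1}\begin{pmatrix}D\\0\end{pmatrix},\\
G_s&=\begin{pmatrix}B\\0\end{pmatrix}'P_{s+1}\begin{pmatrix}B\\0\end{pmatrix}
+\begin{pmatrix}D\\0\end{pmatrix}'P_{s+1}\begin{pmatrix}D\\0\end{pmatrix}.
\end{aligned}
\end{equation}
\end{theorem}

\noindent\textit{Proof}. See Appendices~A and~B. \hfill$\Box$

\medskip
Formulas \eqref{eq:value}, \eqref{eq:policy} and \eqref{eq:riccati} are Theorem~1 of Li (2024), and \eqref{eq:explicit} extends its Theorem~2 to a general $Q_T$. Our statement differs from the printed one in two respects. First, the printed $F_s$ lacks the factor $\rho$. This makes no difference if $\rho=1$ or $C\bar C=0$, but in general the printed formula is false (Section~5). Second, positive definiteness is left implicit there, although $\frac\lambda2G_s^{-1}$ must be a covariance matrix. The next theorem shows that this hypothesis excludes no problem that has a solution.

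\begin{theorem}\label{thm:range}
For any $t<T$ and $z\in\R^2$, the following are equivalent:
\begin{enumerate}
\item[(a)] $p_{s+1}S$ is positive definite for $t\le s<T$;
\item[(b)] the recursion \eqref{eq:riccati} produces positive definite $G_{T-1},\dots,G_t$;
\item[(c)] $J^*(t,z)>-\infty$.
\end{enumerate}
For $t=T-1$, they hold exactly when $Q_{11}>0$ and $S$ is invertible. For $t\le T-2$, they hold exactly when $Q_{11}>0$, $m=1$ and $AD\ne BC$.
\end{theorem}

\noindent\textit{Proof}. See Appendix~C. \hfill$\Box$

\section{Mean--Variance Model of Asset-Liability Management}

An investor with wealth $X_t$ puts the amount $u_t\in\R$ in a risky asset with excess return $B+Dw_t^x$. The risk-free return is $A$, and the liability $l_t$ has return $\bar A+\bar Cw_t^y$. Assume $AD\ne0$. To minimize the variance of $X_T-l_T$ at a prescribed mean, one introduces a multiplier $\gamma$ and minimizes $\E(X_T-\gamma-l_T)^2$. With $x_t=X_t-\gamma A^{t-T}$ and $y_t=l_t$, the exploratory form of this problem is \eqref{eq:cost} with $m=1$, $C=0$, $Q_{11}=Q_{22}=1$ and $Q_{12}=-1$. Here
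\[
S=B^2+D^2,\qquad \kappa=\frac{AB}{S},\qquad \alpha=\frac{A^2D^2}{S}>0,\qquad
\beta=\frac{AD(\bar AD-\rho B\bar C)}{S},
\]
and substitution in Theorem~\ref{thm:main} recovers Proposition~1 of Li (2024).

\begin{proposition}\label{prop:alm}
The asset-liability problem has the optimal policy and value
\begin{align*}
\pi_t^*&=\N\left(-\kappa x_t+\Big(\frac\beta\alpha\Big)^{T-t-1}\frac hS\,l_t,\ \frac{\lambda}{2S\alpha^{T-t-1}}\right),\\
J^*(t,x,l)&=\alpha^{T-t}x^2-2\beta^{T-t}xl
+\left(\delta^{T-t}-\frac{h^2}{S}\sum_{k=t}^{T-1}\Big(\frac{\beta^2}{\alpha}\Big)^{T-k-1}\delta^{k-t}\right)l^2\\
&\quad+\frac{\lambda(T-t)}2\ln\frac S{\pi\lambda}+\frac{\lambda(T-t)(T-t-1)}4\ln\alpha .
\end{align*}
\end{proposition}

\section{Policy Improvement and Policy Convergence}

We stay in the setting of Section~3. As in Li (2024), start from
\[
\bar\pi_t=\N(K_1x_t+K_2l_t,\ \sigma_t^2),\qquad \sigma_t^2=\lambda LN^{T-t-1},\qquad L,N>0 .
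\]
Under this policy, with $\varepsilon_t$ standard normal and independent of $\mathcal F_t$,
\[
z_{t+1}=\Gamma_tz_t+\begin{pmatrix}b_t\sigma_t\varepsilon_t\\0\end{pmatrix},\qquad
\Gamma_t=\begin{pmatrix}A+b_tK_1&b_tK_2\\0&\bar A+\bar Cw_t^y\end{pmatrix},\qquad b_t=B+Dw_t^x .
\]
Hence $J^{\bar\pi}(t,z)=z'M_tz+f(t)$, where $M_T=Q_T$, $f(T)=0$ and
\[
M_t=\E[\Gamma_t'M_{t+1}\Gamma_t],\qquad
f(t)=f(t+1)+SM_{t+1,11}\sigma_t^2-\frac\lambda2\ln(2\pi e\sigma_t^2).
\]
In particular $M_{t,11}=\bar m^{T-t}$, with $\bar m=(A+BK_1)^2+D^2K_1^2>0$.

Given a function $J$, the improvement step at period $t$ is the problem
\begin{equation}\label{eq:update}
\min_{\pi_t}\ \E\left[J(t+1,z_{t+1})+\lambda\ln\pi_t(u_t)\mid z_t=z\right].
\end{equation}
Put $J^0=J^{\bar\pi}$. Let $\pi_t^{j+1}$ and $J^{j+1}(t,z)$ be the minimizer and the minimum in \eqref{eq:update} for $J=J^j$, and let $J^{j+1}(T,z)=z'Q_Tz$. This is the iteration computed in the proof of Theorem~3 of Li (2024).

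\begin{theorem}\label{thm:update}
(i) We have $J^{j+1}\le J^j$. For $1\le j\le T-t$,
\begin{align*}
\pi_t^j&=\N\left(-\kappa x_t-\Big(\frac\beta\alpha\Big)^{j-1}\frac{M_{t+j,12}}{\bar m^{T-t-j}}\frac hS\,l_t,\
\frac{\lambda}{2S\alpha^{j-1}\bar m^{T-t-j}}\right),\\
J^j(t,z)&=z'P_t^{(j)}z+\frac{\lambda j}2\ln\frac{S\bar m^{T-t-j}}{\pi\lambda}+\frac{\lambda j(j-1)}4\ln\alpha+f(t+j),
\end{align*}
where $P_t^{(j)}$ is the matrix $P_t$ of \eqref{eq:explicit} with $(T,Q_T)$ replaced by $(t+j,M_{t+j})$. For $j\ge T-t$, we have $\pi_t^j=\pi_t^*$ and $J^j(t,\cdot)=J^*(t,\cdot)$.

(ii) If $J=J^{\pi^1}$ is the exact cost of the policy $\pi^1$, the minimizer in \eqref{eq:update} is $\pi_t^*$ for every $t$. Thus policy iteration with exact evaluation reaches the optimum in two improvements, for every horizon.
\end{theorem}

\noindent\textit{Proof}. See Appendix~D. \hfill$\Box$

\medskip
Part (i) is Theorem~3 of Li (2024) with corrections. The exponent and the sign of the liability coefficient are changed, $M_t$ is symmetric, and $P_t^{(j)}$ replaces $M_{t+j}$ in the value. Part (ii) is a discrete-time counterpart, with a liability, of the two-step convergence in Wang and Zhou (2019).

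\section{Numerical Example}

Take $T=m=1$ and
\[
A=\bar A=D=\rho=0,\qquad B=C=\bar C=1,\qquad
z=\begin{pmatrix}1\\1\end{pmatrix},\qquad Q_T=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
The expected terminal cost is $\E(u_0+w_0^x-w_0^y)^2=\E u_0^2+2$, so $J^*(0,z)=2-\frac\lambda2\ln(\pi\lambda)$. Recursion \eqref{eq:riccati} gives $G_0=1$, $H_0=0$ and $P_0=I$, in agreement with this value. Without the factor $\rho$ in $F_0$, it would give $P_0=Q_T$ and the incorrect value $-\frac\lambda2\ln(\pi\lambda)$.

\section{Conclusion}

One least-squares shift turns the exploratory problem of Li (2024) into a sum of static problems. The Gaussian policy, its closed form, the exact range of validity and the convergence of policy improvement all follow from the single cost formula in Lemma~\ref{lem:cost} below.

\appendix

\section{Lemma}

\begin{lemma}\label{lem:cost}
Let $v_s=u_s+\kappa x_s$. For every admissible policy, with no positivity assumption,
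\begin{equation}\label{eq:split}
\begin{aligned}
J^\pi(t,z)&=p_tx^2+2q_txy+Q_{22}\delta^{T-t}y^2\\
&\quad+\sum_{s=t}^{T-1}\E\left[v_s'G_sv_s+2q_{s+1}y_sh'v_s+\lambda\ln\pi_s(u_s)\right].
\end{aligned}
\end{equation}
\end{lemma}

\noindent\textit{Proof}.
In terms of $v_s$, the system is $x_{s+1}=a_sx_s+b_sv_s$ and $y_{s+1}=c_sy_s$, where
\[
a_s=(A-B\kappa)+(C-D\kappa)w_s^x,\qquad b_s=B+Dw_s^x,\qquad c_s=\bar A+\bar Cw_s^y .
\]
Given $\mathcal F_s$ and $u_s$, the products $a_s^2$, $b_s'b_s$, $a_sc_s$, $c_sb_s$, $c_s^2$ have means $\alpha$, $S$, $\beta$, $h'$, $\delta$. By \eqref{eq:normal}, the product $a_sb_s$ has mean $AB+CD-\kappa'S=0$. Therefore
\begin{equation}\label{eq:moments}
\begin{aligned}
\E[x_{s+1}^2]&=\alpha\,\E[x_s^2]+\E[v_s'Sv_s],\\
\E[x_{s+1}y_{s+1}]&=\beta\,\E[x_sy_s]+\E[y_sh'v_s],\\
\E[y_{s+1}^2]&=\delta\,\E[y_s^2],
\end{aligned}
\end{equation}
and all terms are finite by admissibility. Iterate each line from $t$ to $T$, and add the results with weights $Q_{11}$, $2Q_{12}$ and $Q_{22}$. Adding the entropy terms gives \eqref{eq:split}. \hfill$\Box$

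\section{Proof of Theorem \ref{thm:main}}

The Gaussian density \eqref{eq:policy} has mean $-\kappa x_s-q_{s+1}y_sG_s^{-1}h$, so
\[
\lambda\ln\pi_s^*(u_s)=\frac\lambda2\ln\frac{|G_s|}{(\pi\lambda)^m}
-v_s'G_sv_s-2q_{s+1}y_sh'v_s-q_{s+1}^2\,h'G_s^{-1}h\;y_s^2 .
\]
Insert this in \eqref{eq:split}. Since $\E[y_s^2]=\delta^{s-t}y^2$ under every policy,
\begin{equation}\label{eq:gap}
J^\pi(t,z)=z'P_tz+\frac\lambda2\sum_{s=t}^{T-1}\ln\frac{|G_s|}{(\pi\lambda)^m}
-\lambda\sum_{s=t}^{T-1}\E\ln R_s,\qquad R_s=\frac{\pi_s^*(u_s)}{\pi_s(u_s)} .
\end{equation}
Now $\E R_s=\E\int_{\{\pi_s>0\}}\pi_s^*(u)\,\mathrm du\le1$, so $\E\ln R_s\le\E R_s-1\le0$. We have $\E\ln R_s=0$ exactly when $R_s=1$ almost surely. As both densities have mass one, this means $\pi_s=\pi_s^*$ up to null sets. The policy $\pi^*$ is admissible, being a linear feedback plus nondegenerate Gaussian noise. This proves \eqref{eq:value}, \eqref{eq:policy} and uniqueness.

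It remains to match the notation of \eqref{eq:riccati}. With $P_{s+1}$ from \eqref{eq:explicit}, its last two lines read $G_s=p_{s+1}S$ and $H_s'=(p_{s+1}S\kappa,\ q_{s+1}h)$, as required. Moreover $P_T=Q_T$, and
\[
F_s-H_sG_s^{-1}H_s'=
\begin{pmatrix}
(A^2+C^2-\kappa'S\kappa)p_{s+1}&(A\bar A+\rho C\bar C-h'\kappa)q_{s+1}\\
(A\bar A+\rho C\bar C-h'\kappa)q_{s+1}&\delta r_{s+1}-q_{s+1}^2\,h'G_s^{-1}h
\end{pmatrix}=P_s .
\]
\hfill$\Box$

\medskip
\noindent\textit{Remark}. Under the hypothesis of Theorem~\ref{thm:main}, admissibility discards only policies for which a term of \eqref{eq:cost} has expectation $+\infty$. Indeed, a finite expected terminal cost forces $\E[x_T^2]<\infty$, because $Q_{11}>0$. The first line of \eqref{eq:moments} holds in $[0,\infty]$ for every policy, and then forces $\E|u_s|^2<\infty$ for all $s$. Finally, $\ln\pi_s(u_s)\ge\ln\pi_s^*(u_s)+1-R_s$, and the right side is integrable.

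\section{Proof of Theorem \ref{thm:range}}

By Theorem~\ref{thm:main}, (a) implies (b) and (c). Suppose that (a) fails, and let $k\ge t$ be the largest index for which $p_{k+1}S$ is not positive definite. The recursion gives $P_{k+1,11}=p_{k+1}$, by Theorem~\ref{thm:main} at period $k+1$, or trivially if $k+1=T$. Its next matrix is $G_k=p_{k+1}S$, so (b) fails.

Choose a unit vector $\xi$ with $\xi'G_k\xi\le0$. Draw each $v_s$ independently of $\mathcal F_s$, from $\N(0,I)$ if $s\ne k$ and from $\N(0,I+n\xi\xi')$ if $s=k$. By \eqref{eq:split}, the cost of this admissible policy is
\[
\text{constant}+n\,\xi'G_k\xi-\frac\lambda2\ln(1+n),
\]
which tends to $-\infty$ as $n\to\infty$. So (c) fails.

Since $S$ is positive semidefinite and $\alpha\ge0$, condition (a) says that $Q_{11}>0$, that $S$ is invertible and, if $t\le T-2$, that $\alpha>0$. Here $S$ is the Gram matrix of the $m$ columns of $\binom BD$, and $\alpha$ is the squared distance from $\binom AC$ to their span. The last two conditions together therefore say that these $m+1$ vectors of $\R^2$ are linearly independent. That is, $m=1$ and $AD\ne BC$. \hfill$\Box$

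\section{Proof of Theorem \ref{thm:update}}

Suppose $J(t+1,z)=z'Pz+c$ with $P$ symmetric and $P_{11}>0$. Then \eqref{eq:update} is the one-period case of Theorem~\ref{thm:main}. It applies one step of \eqref{eq:riccati} to $P$, adds $\frac\lambda2\ln(SP_{11}/(\pi\lambda))$ to $c$, and has the corresponding Gaussian minimizer.

(i) Let $j\le T-t$, and apply this observation $j$ times, starting from
\[
J^0(t+j,z)=z'M_{t+j}z+f(t+j).
\]
Each step multiplies the upper left entry by $\alpha>0$, so that entry stays positive. Thus $\pi_t^j$ and $J^j(t,\cdot)-f(t+j)$ are given by Theorem~\ref{thm:main} with horizon $t+j$ and terminal matrix $M_{t+j}$. These are the stated formulas. If $j\ge T-t$, start instead from $J^{j-(T-t)}(T,z)=z'Q_Tz$ to obtain $\pi_t^*$ and $J^*(t,\cdot)$. Since $\bar\pi_t$ is a candidate in \eqref{eq:update}, we have $J^1\le J^0$. The minimum in \eqref{eq:update} is monotone in $J$, so $J^{j+1}\le J^j$ for all $j$.

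(ii) Under $\pi^1$, the variable $v_s$ is a deterministic multiple of $l_s$ plus independent centered Gaussian noise of deterministic variance. By \eqref{eq:split}, the difference $J^{\pi^1}(t+1,x,l)-J^*(t+1,x,l)$ has the form $c_1l^2+c_2$. Its expectation at $z_{t+1}$ does not depend on $\pi_t$. Hence \eqref{eq:update} has the same minimizer for $J^{\pi^1}$ as for $J^*$, and by the opening observation that minimizer is $\pi_t^*$. \hfill$\Box$

\begin{thebibliography}{99}
\small

\bibitem{CK07} A. \v{C}ern\'y and J. Kallsen (2007). On the structure of general mean-variance hedging strategies. \emph{Annals of Probability} 35, 1479--1531.

\bibitem{CK09} A. \v{C}ern\'y and J. Kallsen (2009). Hedging by sequential regressions revisited. \emph{Mathematical Finance} 19, 591--617.

\bibitem{Cui} X. Cui, X. Li, Y. Shi and S. Zhao (2023). Discrete-time mean-variance strategy based on reinforcement learning. Preprint.

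\bibitem{Diaz} G. Diaz, L. Li and W. Zhang (2025). Global convergence of policy gradient for entropy regularized linear-quadratic control with multiplicative noise. arXiv:2510.02896.

\bibitem{IK} K. Ito and K. Kashima (2023). Maximum entropy density control of discrete-time linear systems with quadratic cost. arXiv:2309.10662.

\bibitem{LN} D. Li and W.-L. Ng (2000). Optimal dynamic portfolio selection: multiperiod mean-variance formulation. \emph{Mathematical Finance} 10, 387--406.

\bibitem{Li} L. Li (2024). Reinforcement learning for a discrete-time linear-quadratic control problem with an application. arXiv:2412.05906.

\bibitem{Sch} M. Schweizer (1995). Variance-optimal hedging in discrete time. \emph{Mathematics of Operations Research} 20, 1--32.

\bibitem{Sob} M. J. Sobel (1981). Myopic solutions of Markov decision processes and stochastic games. \emph{Operations Research} 29, 995--1009.

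\bibitem{WZ} H. Wang and X. Y. Zhou (2019). Continuous-time mean-variance portfolio selection: a reinforcement learning framework. arXiv:1904.11392.

\bibitem{ZGL} Z. Zhu, R. Gao and S. Li (2026). Wasserstein policy gradient for entropy-regularized linear-quadratic control. arXiv:2608.07433.

\end{thebibliography}

\end{document}
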